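\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{\bf Sparse classification by exponential weighting without shrinkage:\\ hinge loss, Student priors and the fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of the hinge-loss pseudo-posterior with a Student prior takes a vanishing prior scale, yet the method has been run at scale one. We determine what happens when the scale does not vanish, for $d\gg n$ Gaussian features and noisy labels generated by an $s$-sparse direction. Draws from the pseudo-posterior are inconsistent, with an explicit limiting risk. Its mean is Bayes consistent at every inverse temperature of order $n$ or more, and its rate is governed by the degrees of freedom $\nu$ of the prior. For $\nu>4$, the squared angular error is at most of order $s\log(ed/s)/n+n/d$. At zero temperature the mean fits all the noisy labels, and this rate is optimal among classifiers that do so. For $2<\nu<4$, which includes the usual choice $\nu=3$, sufficiently sparse directions incur an error of exact order $(n/d)^{\nu/2-1}\log^{-\nu/2}(d/n)$, and we find the constant.
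\end{abstract}

\section{Introduction}

Exponential weighting turns an empirical risk and a prior into a distribution over classifiers \cite{jiang,alquier,syring}. For sparse linear classification, Mai \cite{mai} pairs the hinge risk with the scaled Student prior of Dalalyan and Tsybakov \cite{dalalyan}. The main risk bounds in \cite{mai} take the prior scale to be $\tau=1/(n\sqrt d)$, so that the inactive coefficients are negligible. Small scales play the same role elsewhere in the theory of heavy-tailed priors \cite{song,agapiou}. The simulations in \cite{mai}, on the other hand, take $\tau=1$. A prior draw then has about $d$ coordinates of order one, and it is not close to any sparse vector.

This leads to our question: \emph{does the method still learn a sparse classifier when the prior scale does not vanish, and at what rate?} A classifier depends only on the direction of its coefficient vector. The pseudo-posterior could therefore make the relevant coordinates very large instead of making the others very small, and a heavy tail allows this at a logarithmic cost. The danger is that the remaining coordinates are then free to fit the label noise.

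We show that both things happen. A single draw overfits by a fixed amount, and averaging removes this excess risk. How well it does so depends on the tail of the prior, with a transition at four degrees of freedom. The prior of \cite{dalalyan,mai} has three, and in this regime it can be polynomially slower than a prior with five.

That Bayesian classifiers can overfit is known from \cite{grunwald}, and Zhu, Ohannessian and Srebro \cite{zhu} find the worst-case limiting error of a family of PAC-Bayes rules. Chen and El Alaoui \cite{chen} compute the error of a uniformly random interpolating classifier when $d$ is proportional to $n$, and find that good interpolators are rare. We are mainly concerned with the mean, under a prior that is not rotation invariant. At zero temperature this is a centre of mass of the interpolating classifiers, or Bayes point \cite{herbrich}.

The closest quantitative results concern maximum-margin classifiers in the same Gaussian model. With noisy labels, the maximum $\ell_1$-margin classifier has squared angular error of order $1/\log(d/n)$ \cite{stojanovic}. Donhauser, Ruggeri, Stojanovic and Yang \cite{donhauser} show that no interpolator does better than $n/d$. They also obtain polynomial rates for the maximum $\ell_p$-margin classifier, in some regimes optimal up to logarithmic factors, for a $1$-sparse direction and a suitable $p\in(1,2)$. With $\nu>4$, the Student Bayes point attains the optimal rate with no additional factor and no tuning, whenever that rate tends to zero. In regression, an optimal interpolator can be built in two stages, by fitting the residuals of a sparse estimator \cite{muthukumar}. Here a fixed product prior separates signal from noise by itself.

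The usual PAC-Bayes argument bounds the average risk of a draw, so it cannot prove these results. Instead we compare the pseudo-posterior with a Gaussian sequence model. We borrow the idea of averaging one or two copies of the partition function over the design from the study of the perceptron \cite{gardner}.

Section \ref{sec:problem} describes the model and the method, Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their scope. All proofs are in Appendix \ref{sec:proofs}.

\section{Problem and method}\label{sec:problem}

\subsection{Problem statement}

We observe $n$ independent copies $(x_i,Y_i)$ of $(x,Y)\in\mathbb R^d\times\{-1,1\}$, where
\[
x\sim\mathcal N(0,I_d),\qquad \mathbb P(Y=1\mid x)=F(\beta^{*\top}x),\qquad \|\beta^*\|=1,\qquad \|\beta^*\|_0\le s .
\]
Here $\|\cdot\|$ is the Euclidean norm. The link $F$ and the sparsity $s$ are unknown. We assess a vector $\beta\ne0$ by its prediction risk and its squared angular error,
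\[
R(\beta)=\mathbb P(Y\beta^\top x<0),\qquad \err(\beta)=\Big\|\frac{\beta}{\|\beta\|}-\beta^*\Big\|^2,
\]
and write $R^*=R(\beta^*)$.

\subsection{The method}

The pseudo-posterior of \cite{mai} and its mean are
\[
\hat\rho_\lambda(d\beta)\propto e^{-\lambda r_n^h(\beta)}\pi(d\beta),\qquad
\bar\beta=\int\beta\,\hat\rho_\lambda(d\beta),\qquad\text{where}\quad
r_n^h(\beta)=\frac1n\sum_{i=1}^n(1-Y_i\beta^\top x_i)_+ .
\]
We allow $\lambda=\infty$, which means conditioning $\pi$ on $\{r_n^h=0\}$. The proofs show that this set has positive prior mass with probability tending to one.

\subsection{A Student prior without shrinkage}

We use
\[
\pi(\beta)\propto\1\{\|\beta\|_1\le C_1\}\prod_{j=1}^d(\tau^2+\beta_j^2)^{-(\nu+1)/2},\qquad C_1\in(2d\tau,\infty].
\]
For $\nu=3$ this is the prior of \cite{mai}, with the same condition on $C_1$. The difference is that $\tau$ will stay bounded away from zero.

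\section{Theoretical results}\label{sec:results}

Limits are taken as $n\to\infty$. The quantities $d,s,\beta^*,\tau,\lambda,C_1$ may vary with $n$ in any way that respects the following assumptions, which are in force throughout.

\begin{assume}\label{as:link}
The link $F$ is a fixed measurable function, $z(2F(z)-1)\ge0$ for all $z$, and $0<R^*<1/2$.
\end{assume}

\begin{assume}\label{as:dim}
We have $n/d\to0$ and $s\log(ed/s)/n\to0$.
\end{assume}

\begin{assume}\label{as:tune}
For fixed constants $\nu>2$ and $c_0>0$, we have $\tau\ge c_0$ and $\lambda\in[c_0n,\infty]$.
\end{assume}

\begin{remark}
Assumption \ref{as:link} makes $R^*$ the Bayes risk. It covers logistic labels, Gaussian noise before the sign, random flips and their combinations, which are the noise mechanisms simulated in \cite{mai}. Assumption \ref{as:tune} covers the inverse temperature used for the fast rates in \cite{mai}, and the choice $\lambda=n$ that gives each observation unit weight. It does not cover the value $\lambda=1$ reported for the simulations there, if that value multiplies the averaged risk.
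\end{remark}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $h=\varphi/\Phi$ and $m=Y\beta^{*\top}x$. Two constants of the link appear below:
\[
t_*=\arg\max_{t\in\mathbb R}\E\log\Phi(tm),\qquad J=\E\,h(t_*m)^2 .
\]
The objective is strictly concave, $m$ takes both signs, and $\E m>0$. Hence $t_*$ is unique, finite and positive.

\subsection{Bounds on prediction risk}

\begin{theorem}[Draws overfit]\label{thm:draw}
Let $R_\infty=\E\,\Phi(-t_*m)$. Then $R^*<R_\infty<1/2$, and
\[
\int|R(\beta)-R_\infty|\,\hat\rho_\lambda(d\beta)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

\begin{theorem}[The mean is consistent]\label{thm:mean}
For every fixed $a\in(0,1]$ with $a<\nu/2-1$,
\[
\err(\bar\beta)=O_{\mathbb P}\Big(\frac{s\log(ed/s)}{n}+\Big(\frac nd\Big)^{a}\Big).
\]
In particular $R(\bar\beta)\to R^*$ in probability. If $|2F(z)-1|\le C|z|$ for some $C$, as for the logistic and probit links, then $R(\bar\beta)-R^*$ obeys the same bound as $\err(\bar\beta)$.
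\end{theorem}

\begin{remark}
The mechanism is as follows. The many moderate coordinates add nearly independent Gaussian noise to the training margins. Integrating them out turns the hinge weight into a probit likelihood for the few large coordinates. Under a Gaussian design, a probit fit finds the right direction even when the link is wrong \cite{liduan}, and it sets the ratio of signal to noise at $t_*$. Each draw carries this noise, whereas most of it cancels in the mean.
\end{remark}

\subsection{The optimal rate with more than four degrees of freedom}

Say that $\beta$ \emph{interpolates} if $Y_i\beta^\top x_i>0$ for all $i$. The set $\{r_n^h=0\}$ is closed and convex, so it contains the mean of $\hat\rho_\infty$. Taking $a=1$ in Theorem \ref{thm:mean} gives the following.

\begin{corollary}\label{cor:opt}
If $\nu>4$, then $\err(\bar\beta)=O_{\mathbb P}\big(s\log(ed/s)/n+n/d\big)$. If also $\lambda=\infty$, then $\bar\beta$ interpolates with probability tending to one.
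\end{corollary}

No interpolating rule can improve either term. The next statement is included for completeness. Its first part is due to \cite{donhauser}, and its second is the usual application of Fano's inequality.

\begin{proposition}\label{prop:lower}
There is $c>0$, depending only on $F$, with the following properties.
\begin{enumerate}
\item[(i)] With probability tending to one, every interpolating $\beta$ has $\err(\beta)\ge cn/d$.
\item[(ii)] For a logistic link, $s\ge2$ and $n$ large, every estimator has error at least $cs\log(ed/s)/n$ with probability at least $1/2$, for some $s$-sparse $\beta^*$.
\end{enumerate}
\end{proposition}

\subsection{Sharp rates with fewer than four degrees of freedom}

For $\nu<4$, the loss in Theorem \ref{thm:mean} is real.

\begin{theorem}\label{thm:sharp}
Let $2<\nu<4$, and suppose that $s\log(ed/s)/n\le(n/d)^{\nu/2-1+\epsilon}$ for a fixed $\epsilon>0$. Then
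\[
\err(\bar\beta)=(1+o_{\mathbb P}(1))\,\frac{2c_\nu}{t_*^2}\,\frac{(Jn/d)^{\nu/2-1}}{\{\nu\log(d/n)\}^{\nu/2}},
\qquad
c_\nu=\frac{(\nu-2)^{\nu/2}\,\Gamma(\frac{\nu+1}2)}{\sqrt\pi\,\Gamma(\frac\nu2)} .
\]
For the prior of \cite{mai}, this reads
\[
\err(\bar\beta)=(1+o_{\mathbb P}(1))\,\frac{4\sqrt J}{3^{3/2}\pi t_*^2}\,\frac{\sqrt{n/d}}{\log^{3/2}(d/n)} .
\]
\end{theorem}

\begin{remark}
The leading term does not involve $\tau$, $\lambda$, $C_1$ or $\beta^*$. It comes from irrelevant features whose standardized scores are near $\pm\sqrt{\nu\log(d/n)}$. A positive fraction of the draws give such a feature a large coefficient of the same sign, so averaging does not remove it.
\end{remark}

\begin{remark}
Let $s$ be fixed and $d\asymp n^{\alpha}$ with $\alpha>1$. With $\nu=3$, the error has order $n^{-(\alpha-1)/2}\log^{-3/2}n$ for $\alpha<3$, and is $O_{\mathbb P}(\log n/n)$ for $\alpha>3$. With $\nu=5$, it is $O_{\mathbb P}(n^{-(\alpha-1)}+\log n/n)$. For $\alpha\le2$, replacing the exponent $2$ in the prior density by $3$ therefore doubles the exponent of the rate.
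\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

In the Gaussian model, a polynomial prior tail suffices for the hinge pseudo-posterior to exploit sparsity, provided that one predicts with the mean. Throughout the range of Assumption \ref{as:tune}, our rates do not depend on the scale or the temperature. They depend on the tail index, which is usually fixed by convention.

Theorem \ref{thm:mean} has leading constant one in front of $R^*$, but it concerns this model only. It does not settle the distribution-free question about sharp oracle inequalities raised in \cite{mai}. Our results are asymptotic and concern the exact mean. We make no claim about the mixing of Langevin algorithms, and we report no simulations. Because of the logarithm in Theorem \ref{thm:sharp}, its leading term may exceed $n/d$ only at large ratios $d/n$. The exact rate at $\nu=4$, priors with $\nu\le2$, and non-Gaussian designs remain open.

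\appendix
\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ depend only on $F,\nu,c_0,a,\epsilon$ and may change from line to line. We take $n$ large, and ``w.h.p.'' means with probability tending to one. We write $\rho(f)=\int f\,d\rho$, and $\mathcal K$ denotes the Kullback--Leibler divergence. Besides standard concentration inequalities, we use the following facts.
\begin{enumerate}
\item[(F1)] Donsker--Varadhan: $\rho(f)\le\mathcal K(\rho,\mu)+\log\mu(e^f)$.
\item[(F2)] Pr\'ekopa: marginals of log-concave functions are log-concave.
\item[(F3)] Gaussian hypercontractivity \cite[Chapter 11]{odonnell}: if $G,G'$ are jointly Gaussian standard vectors with $\E GG'^\top=qI$, then $\E f(G)g(G')\le\|f\|_{1+|q|}\|g\|_{1+|q|}$. For $[0,1]$-valued $f,g$, this is at most $\{\E f(G)\,\E g(G')\}^{1/(1+|q|)}$.
\item[(F4)] For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt l+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$ \cite{davidson}.
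\end{enumerate}

\subsection{Notation and auxiliary lemmas}

The lemmas stated here are proved in Section \ref{sec:aux}.

\paragraph{Rescaling.}
Put $u=\beta^*$ and $r=d/n$, and let $S$ be a set of size $s$ containing the support of $u$. For $w\in\mathbb R^d$, let $w_\perp=w-(u^\top w)u$, and let $w_T$ be $w$ with the coordinates outside $T$ set to zero. Let $Z$ be the matrix with rows $Y_ix_i^\top$ and columns $Z_j$, and put $\bm=(m_i)=Zu$. Then $Z=\bm u^\top+W$, where $W$ has i.i.d.\ $\mathcal N(0,I-uu^\top)$ rows and is independent of $\bm$. In particular, the columns $Z_j$, $j\notin S$, are i.i.d.\ standard Gaussian and independent of the columns in $S$.

Set $w=\beta/\bar\sigma$ with $\bar\sigma=\tau\sqrt{d/(\nu-2)}$. Without the $\ell_1$ constraint, the prior has the representation
\[
w_j=\sqrt{v_j/d}\;g_j,\qquad g_j\sim\mathcal N(0,1),\qquad v_j\sim(\nu-2)/\chi^2_\nu,
\]
with all variables independent and $\E v_j=1$. Let $\Pi$ be this law of $(v,w)$. The exponential weight equals $L(Zw)$, where
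\[
L(f)=\prod_{i=1}^n e^{-A(\gamma-f_i)_+},\qquad \gamma=\frac1{\bar\sigma}\le\frac C{\sqrt d},\qquad A=\frac{\lambda\bar\sigma}n\ge c\sqrt d .
\]
The function $L$ is $[0,1]$-valued, log-concave, upper semicontinuous and coordinatewise nondecreasing. This includes the case $A=\infty$.

\paragraph{Large and moderate coordinates.}
Fix $a$ as in Theorem \ref{thm:mean}, and $\iota\in(0,1/2)$ with $(1-\iota)\nu/2>1+a$. Put
\[
b=r^{1-\iota},\qquad p=\Pi(v_1>b)\le Cb^{-\nu/2},\qquad D=d^{-1}\E[v_1^2\1\{v_1\le b\}].
\]
Let $k_n\to\infty$ slowly enough that $\eta\to0$, where
\[
K=k_n^2\{s\log(ed/s)+nr^{-a}\},\qquad \eta=K/n,\qquad \Delta=k_n\{s\log(ed/s)+n^2D\}+K\eta^{1/4}.
\]
Since $c\le dD\le b^{1-a}\E v_1^{1+a}\le Cr^{1-a}$, we have
\begin{equation}\label{eq:orders}
\log d+n^2/d+n/\sqrt d=o(\Delta),\qquad \Delta+dp=o(K).
\end{equation}
Let $M$ be the largest integer in $[1,d]$ with $M\log(ed/M)\le K$. Then $s\le M\le K$ and $M\log(ed/M)\ge K/2$. Define the following functions of $(v,w)$:
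\begin{gather*}
T=\{j\notin S:v_j>b\},\qquad B=(S\cup T)^c,\qquad \theta=w_{S\cup T},\qquad \sigma=\|w_B\|,\\
\sigma_v^2=\sum_{j\in B}v_j/d,\qquad D_v=\sum_{j\in B}v_j^2/d^2 .
\end{gather*}

\begin{lemma}\label{lem:prior}
Let $\mathcal W_0=\{|T|\le M,\ |\sigma-1|\le\eta^{1/4},\ \bar\sigma\|w_B\|_1\le3d\tau/2\}$. Then $\Pi(\mathcal W_0^c)\le e^{-cK}$. Moreover, $\Pi(\|w_\perp\|<1/2)\le e^{-cd}$ and $\E[v_1\1\{v_1>b\}]\le C\eta$.
\end{lemma}

\paragraph{The probit fit.}
Let $\ell=-\log\Phi$. We use the standard properties $\ell'=-h$, $0<h(x)\le1+|x|$, $\ell''(x)=h(x)(x+h(x))\in(0,1)$ and $\sup|\ell'''|<\infty$. Let $\hat t$ maximize $\prod_i\Phi(tm_i)$, with maximum $\hat P\ge2^{-n}$, and put
\[
\hat J=\frac1n\sum_ih(\hat tm_i)^2,\qquad \hat J_1=\frac1n\sum_im_i^2\ell''(\hat tm_i).
\]
By concavity and the uniform law of large numbers, $\hat t$ exists w.h.p., and $(\hat t,\hat J,\hat J_1)$ converges in probability to $(t_*,J,J_1)$ for some $J_1>0$. W.h.p.\ these three quantities are within a factor two of their limits and $\|\bm\|^2\le2n$. Since $m_i^2\sim\chi_1^2$, a union bound also shows that w.h.p.\ $\sum_{i\in I}m_i^2\le CK\log(e/\eta)$ for all sets $I$ of size $\lceil K\rceil$. \emph{From now on we condition on a vector $\bm$ with these properties.} All estimates are uniform over such $\bm$.

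The first-order condition $\sum_im_ih(\hat tm_i)=0$ gives
\begin{equation}\label{eq:info}
\frac1n\sum_i\ell''(\hat tm_i)=\hat J .
\end{equation}
Thus, in directions orthogonal to $u$, the curvature equals the variance of the score, whatever the true link is. Let $\bar h=(h(\hat tm_i))_{i\le n}/\sqrt{n\hat J}$, a unit vector with positive entries, and let
\[
\zeta=Z^\top\bar h=W^\top\bar h\sim\mathcal N(0,I-uu^\top).
\]
With $G\sim\mathcal N(0,I_n)$, define $\Psi(\theta,\sigma)=\E_GL(Z\theta+\sigma G)$. In the next lemma, $T$, $\theta$ and $\sigma$ are free variables.

\begin{lemma}\label{lem:lan}
There are a constant $C_2$ and events $\mathcal E_T$, indexed by $T\subset S^c$ with $|T|\le M$, with the following properties. Each $\mathcal E_T$ is determined by the columns $Z_{S\cup T}$, and $\mathcal E=\bigcap_T\mathcal E_T$ holds w.h.p. On $\mathcal E_T$ we have $\|\zeta_S\|^2\le\Delta$ and $\|\zeta_T\|^2\le CK$. Also on $\mathcal E_T$, for all $\theta$ supported in $S\cup T$ and all $\sigma\ge1/2$, with $\delta=\theta/\sigma-\hat tu$:
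\begin{enumerate}
\item[(i)] if $\|\delta\|\le\eta^{1/3}$, then
\[
\log\frac{\Psi(\theta,\sigma)}{\hat P}=\sqrt{n\hat J}\,\zeta^\top\delta_\perp-\frac n2\big\{\hat J\|\delta_\perp\|^2+\hat J_1(u^\top\delta)^2\big\}+O\Big(\eta^{1/4}n\|\delta\|^2+\frac n{\sqrt d}\Big);
\]
\item[(ii)] if $\|\delta\|\ge C_2\sqrt\eta$, then $\Psi(\theta,\sigma)\le\hat Pe^{-K}$.
\end{enumerate}
Finally, $\Psi(tu,\sigma)\le\hat Pe^{\Delta}$ for all $t\in\mathbb R$ and $\sigma\ge1/2$.
\end{lemma}

\paragraph{A Gaussian sequence model.}
Put $y=\sqrt{n\hat J}\,w_T$, and for $j\notin S$ let $N(z)=\Pi(e^{zy_j-y_j^2/2})$. This function is even and convex, with $N\ge1-p$ and $\int N\varphi=1$. By \eqref{eq:orders},
\begin{equation}\label{eq:N}
\mathsf N:=\prod_{j\notin S}N(\zeta_j)\ge(1-p)^d=e^{-o(K)}.
\end{equation}
Write $\omega=(v_{S^c},\theta)$, and define a data-dependent probability measure $\mu$ by
\[
U(\omega)=\hat P\,e^{\zeta^\top y-\|y\|^2/2},\qquad \mu(d\omega)=\frac{U(\omega)}{\hat P\,\mathsf N}\,\Pi(d\omega).
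\]
Under $\mu$ the $y_j$ are independent. Each has the posterior law of a normal mean given the observation $\zeta_j$.

Let $\mathbb M$ be the joint law of $(Z,\omega)$ when $\omega$ is drawn from $\mu$. Its density with respect to the independent coupling is $\prod_{j\notin S}e^{\zeta_jy_j-y_j^2/2}/N(\zeta_j)$. Hence, given $T$, the variables $v_j$, $j\in B$, are i.i.d.\ with law $\Pi(\cdot\mid v_j\le b)$. Given $(\omega,Z_{S\cup T})$, the remaining columns are i.i.d.\ of the form
\begin{equation}\label{eq:columns}
Z_j=\zeta_j\bar h+G_j,\qquad \zeta_j\sim\tilde\varphi\propto\varphi/N,\qquad G_j\sim\mathcal N(0,I-\bar h\bar h^\top),\qquad j\in B,
\end{equation}
with $\zeta_j$ and $G_j$ independent.

\begin{lemma}\label{lem:tilt}
We have $\mathbb M(j\in T)\le p$, $\tilde\varphi\le\varphi/(1-p)$, and $\int e^{xz}\tilde\varphi(z)dz\le e^{x^2/2}$ for all $x$. The variance $\vartheta$ of $\tilde\varphi$ satisfies $|\vartheta-1|\le C/r$.
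\end{lemma}

\begin{lemma}\label{lem:two}
Fix $B$ and $Z\theta$, and let the columns in $B$ have law \eqref{eq:columns}. Let $w_B,w_B'$ be nonzero vectors supported in $B$, with norms $\sigma,\sigma'$, and let $q=w_B^\top w_B'/(\sigma\sigma')$. If $V\ge\max\{\Psi(\theta,\sigma),\Psi(\theta,\sigma'),e^{-n}\}$, then
\[
\E\big[L(Z\theta+Zw_B)\,L(Z\theta+Zw_B')\big]\le CnV^2e^{2n|q|}.
\]
\end{lemma}

\begin{lemma}\label{lem:scalar}
The function $\bar y=N'/N$ satisfies $\int\bar y^2\varphi=(1+o(1))\,2c_\nu(\hat J/r)^{\nu/2}(\nu\log r)^{-\nu/2}$.
\end{lemma}

\subsection{Proofs for the bounds on prediction risk}

\begin{proof}[\bf Proof of Theorems \ref{thm:draw} and \ref{thm:mean}]
\ \\
\textit{Step 1: the normalizing constant.} We show that w.h.p.
\begin{equation}\label{eq:evidence}
\mathcal Z:=\int L(Zw)\,d\Pi\ge\hat P\,\mathsf N\,e^{-C\Delta}.
\end{equation}
Let $H(\omega)=\int L(Z\theta+Zw_B)\,\Pi(dw_B\mid v)$, so that $\mathcal Z=\hat P\,\mathsf N\,\mu(H/U)$.

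Under $\mu$, the vector $w_S$ has its prior law and is independent of the rest of $\omega$. Define $\mu'$ by drawing $w_S$ instead from its prior conditioned on $\|w_S-\sigma_v\hat tu\|_\infty\le d^{-1/2}$. When $\sigma_v\le2$, this box has prior mass at least
\[
\prod_{j\in S}c(1+\sqrt d\,|u_j|)^{-\nu-1}\ge e^{-Cs\log(ed/s)},
\]
by Jensen's inequality and $\|u\|_1\le\sqrt s$. Thus $\mu\ge e^{-C\Delta}\mu'$ on $\{\sigma_v\le2\}$. Let $\mathbb M'$ be the corresponding joint law of $(Z,\omega)$. The box depends only on $v$ and $\bm$, so \eqref{eq:columns} also holds under $\mathbb M'$.

With $\mathbb M'$-probability tending to one, $\mathcal E$ holds and
\begin{equation}\label{eq:typical}
|T|\le M,\qquad\|y\|^2\le CK,\qquad|\sigma_v-1|\le\eta^{1/4},\qquad D_v\le\sqrt{k_n}\,D .
\end{equation}
The first bound follows from Lemmas \ref{lem:prior} and \ref{lem:tilt}. For the second, on $\mathcal E\cap\{|T|\le M\}$ we have $d\mu/d\Pi\le\mathsf N^{-1}e^{CK-\|y\|^2/4}$, and \eqref{eq:N} applies. For the last two, condition on $T$ with $|T|\le M$. Then $\sigma_v^2$ has mean $1-O(\eta)$ and variance at most $2D\le2b/d\le2/n$, and $D_v$ has mean at most $2D$.

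Suppose that \eqref{eq:typical} and $\mathcal E_T$ hold. The vector $\delta=\theta/\sigma_v-\hat tu$ satisfies $\|\delta_S\|\le2\sqrt{s/d}$ and $\sqrt{n\hat J}\,\delta_T=y/\sigma_v$. Replacing $y/\sigma_v$ by $y$ in Lemma \ref{lem:lan}(i) costs $O(K\eta^{1/4})$. Therefore
\begin{equation}\label{eq:psilow}
\Psi(\theta,\sigma_v)\ge Ue^{-C\Delta}\ge2^{-n}e^{-CK}\ge e^{-n}.
\end{equation}

It remains to compare $H$ with $\Psi(\theta,\sigma_v)$. Under $\Pi(\cdot\mid v)$, the vector $Zw_B$ is centred Gaussian with covariance $\sigma_v^2(I+\Xi)$, where
\[
\Xi=\sum_{j\in B}\frac{v_j}{d\sigma_v^2}(Z_jZ_j^\top-I).
\]
For a small constant $c_1>0$, w.h.p.\ at least $0.99d$ indices $j\in B$ have $v_j\ge c_1$. By (F4) and a union bound over at most $e^{0.06d}$ sets, w.h.p.\ every matrix formed by at least $0.99d$ columns outside $S$ has least singular value at least $\sqrt d/2$. Hence $I+\Xi\succeq cI$ w.h.p.

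Let $Q$ be the law on $\mathbb R^n$ with density $f\mapsto L(Z\theta+\sigma_vf)/\Psi(\theta,\sigma_v)$ relative to $\mathcal N(0,I_n)$, and let $\Sigma=Q(ff^\top)$. This density is at most $e^n$ by \eqref{eq:psilow}. Applying (F1) to $\|f\|^2/4$ gives $\tr\Sigma\le Cn$. By Jensen's inequality under $Q$,
\begin{align*}
-2\log\frac H{\Psi(\theta,\sigma_v)}
&\le\log\det(I+\Xi)+\tr\big[\Sigma\{(I+\Xi)^{-1}-I\}\big]\\
&\le\big|\tr[(I-\Sigma)\Xi]\big|+C\tr[\Sigma\Xi^2],
\end{align*}
where we used $\log\det(I+\Xi)\le\tr\Xi$ and $(I+\Xi)^{-1}=I-\Xi+\Xi(I+\Xi)^{-1}\Xi$.

Condition on $(\omega,Z_{S\cup T})$, which fixes $\Sigma$. In an orthonormal basis containing $\bar h$, the columns \eqref{eq:columns} have independent centred coordinates with bounded fourth moments. Consequently,
\[
\E\Xi=(\vartheta-1)\bar h\bar h^\top,\qquad
\E(\Xi-\E\Xi)^2\preceq CnD_vI,\qquad
\operatorname{Var}\tr[(I-\Sigma)\Xi]\le CD_v\|I-\Sigma\|_F^2\le Cn^2D_v .
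\]
By Lemma \ref{lem:tilt}, the conditional mean of $|\tr[(I-\Sigma)\Xi]|+C\tr[\Sigma\Xi^2]$ is at most
\[
C\big(n^2/d+n\sqrt{D_v}+n^2D_v\big)=o(\Delta).
\]
Markov's inequality and \eqref{eq:psilow} show that $\{H\ge Ue^{-C\Delta},\ \sigma_v\le2\}$ has $\mathbb M'$-probability tending to one. W.h.p.\ it therefore has $\mu'$-mass at least $1/2$. This proves \eqref{eq:evidence}.

\medskip\noindent
\textit{Step 2: localization.} Let $\mathcal W=\mathcal W_0\cap\{\|\theta/\sigma-\hat tu\|\le C_2\sqrt\eta\}$. We claim that w.h.p.
\begin{equation}\label{eq:tail}
\int_{\mathcal W^c}(1+\|w\|)L(Zw)\,d\Pi\le\hat Pe^{-cK}.
\end{equation}
We cover $\mathcal W^c$ by three sets, and use Cauchy--Schwarz with $\Pi((1+\|w\|)^2)\le4$. Expectations in this step are under the original law of $Z$ given $\bm$.
\begin{itemize}
\item The set $\{\|w_\perp\|<1/2\}$ contributes at most $2e^{-cd}\le\hat Pe^{-K}$, by Lemma \ref{lem:prior}.
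\item On $\mathcal W_0^c\cap\{\|w_\perp\|\ge1/2\}$, we have $\E L(Zw)=\Psi((u^\top w)u,\|w_\perp\|)\le\hat Pe^\Delta$. The expected contribution is at most $2\hat Pe^{\Delta-cK}$.
\item On $\mathcal W_0\setminus\mathcal W$, integrating out the columns in $B$ gives $\E[\1_{\mathcal E}L(Zw)]\le\E[\1_{\mathcal E_T}\Psi(\theta,\sigma)]\le\hat Pe^{-K}$.
\end{itemize}
Markov's inequality gives \eqref{eq:tail}. By \eqref{eq:orders}, \eqref{eq:N} and \eqref{eq:evidence}, its left side is at most $e^{-cK}\mathcal Z$.

On $\mathcal W$ we have $\|w\|\le C$ and $\|\beta\|_1\le3d\tau/2+C\tau\sqrt{dM}\le2d\tau$. So $\mathcal W$ lies inside the $\ell_1$ constraint. Let $\rho_0$ be the probability measure proportional to $\1_{\mathcal W}L(Zw)\Pi$. W.h.p.\ its normalizing constant is at least $\mathcal Z/2$, the law of $\bar\sigma w$ under $\rho_0$ is within $e^{-cK}$ of $\hat\rho_\lambda$ in total variation, and
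\begin{equation}\label{eq:meanclose}
\|\bar\beta/\bar\sigma-\rho_0(w)\|\le e^{-cK}\le1/d .
\end{equation}

\medskip\noindent
\textit{Step 3: comparison with the sequence model.} We show that w.h.p.
\begin{equation}\label{eq:key}
\mathcal K(\rho_0^\omega,\mu)+n\|\rho_0(w_B)\|^2+n\|\rho_0(w_S)_\perp\|^2\le C\Delta,
\end{equation}
where $\rho_0^\omega$ is the law of $\omega$ under $\rho_0$. Put
\[
H_0(\omega)=\int\1_{\mathcal W}L(Zw)\,\Pi(dw_B\mid v),\qquad \bar w_B(\omega)=\rho_0(w_B\mid\omega),
\]
with $\bar w_B=0$ when $H_0=0$. On $\mathcal W$ we have $\delta_\perp=((w_S)_\perp+w_T)/\sigma$ and $\|y\|^2+n\|(w_S)_\perp\|^2\le CK$. If $\mathcal E_T$ also holds, then Lemma \ref{lem:lan}(i), together with $\|\zeta_S\|^2\le\Delta$ and $|\sigma-1|\le\eta^{1/4}$, gives
\[
\Psi(\theta,\sigma)\le V(\omega):=U(\omega)\exp\{C\Delta-c_2n\|(w_S)_\perp\|^2\}
\]
for a constant $c_2>0$. Moreover $V\ge2^{-n}e^{-CK}\ge e^{-n}$.

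Let $w'=\theta+w_B'$ be a conditionally independent copy of $w$ given $\omega$. Since $\|\bar w_B\|^2$ is the conditional mean of $w_B^\top w_B'$ under $\rho_0$, Jensen's inequality gives
\[
H_0^2e^{n\|\bar w_B\|^2}\le\iint\1_{\mathcal W}(v,w)\1_{\mathcal W}(v,w')L(Zw)L(Zw')e^{nw_B^\top w_B'}\,\Pi(dw_B\mid v)\Pi(dw_B'\mid v).
\]
On the domain of integration, $|q|\le2|w_B^\top w_B'|$. By Lemma \ref{lem:two}, on $\mathcal E_T$,
\begin{align*}
\E_{\mathbb M}\big[H_0^2e^{n\|\bar w_B\|^2}\mid\omega,Z_{S\cup T}\big]
&\le CnV^2\iint e^{5n|w_B^\top w_B'|}\,\Pi(dw_B\mid v)\Pi(dw_B'\mid v)\\
&\le CnV^2\prod_{j\in B}\Big(1-\frac{25n^2v_j^2}{d^2}\Big)^{-1/2}\le CnV^2e^{25n^2D_v}.
\end{align*}
Here we used $nv_j/d\le b/r\to0$. The same bound gives $\E_{\mathbb M}e^{25n^2D_v}\le(1+Cn^2D/d)^d\le e^{C\Delta}$.

Write $X=n\|\bar w_B\|^2+2c_2n\|(w_S)_\perp\|^2$, and recall that $H_0=0$ when $|T|>M$. We have shown that $\E[\1_{\mathcal E}\,\mu((H_0/U)^2e^X)]\le e^{C\Delta}$. Thus w.h.p.\ $\mu((H_0/U)^2e^X)\le e^{C\Delta}$. By Steps 1 and 2, the density $f=d\rho_0^\omega/d\mu$ is at most $e^{C\Delta}H_0/U$. Hence
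\[
\mathcal K(\rho_0^\omega,\mu)+\rho_0(X)\le\log\rho_0(fe^X)=\log\mu(f^2e^X)\le C\Delta .
\]
One more application of Jensen's inequality yields \eqref{eq:key}.

\medskip\noindent
\textit{Step 4: conclusion.} Put $t(\beta)=u^\top\beta/\|\beta_\perp\|$ and $\xi=u^\top x$. Conditioning on $(\xi,Y)$ and using Assumption \ref{as:link},
\begin{equation}\label{eq:risk}
R(\beta)=\E\,\Phi(-t(\beta)m)=R^*+\E\big[|2F(\xi)-1|\,\Phi(-t(\beta)|\xi|)\big].
\end{equation}
Uniformly on $\mathcal W$, we have $u^\top w=\hat t+o(1)$ and $\|w_\perp\|=1+o(1)$. Since $\hat t\to t_*$ in probability and $\E|2F(\xi)-1|=1-2R^*>0$, Theorem \ref{thm:draw} follows from Step 2 and \eqref{eq:risk}.

For the mean, $u^\top\rho_0(w)=\hat t+o(1)$. By the definition of $\mathcal W$ and \eqref{eq:key},
\[
\|\rho_0(w)_\perp\|\le\rho_0(\|\theta_\perp\|)+\|\rho_0(w_B)\|\le C\sqrt\eta .
\]
With \eqref{eq:meanclose}, w.h.p.\ $\err(\bar\beta)\le Ck_n^2\{s\log(ed/s)/n+r^{-a}\}$. Since $k_n$ may diverge arbitrarily slowly, this is the stated $O_{\mathbb P}$ bound. The claims about $R(\bar\beta)$ follow from \eqref{eq:risk} and $\E[|\xi|\Phi(-t|\xi|)]\le C/t^2$ for $t>0$.
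\end{proof}

\subsection{Proofs for the lower bounds and sharp rates}

\begin{proof}[\bf Proof of Proposition \ref{prop:lower}]
(i) Let $\beta$ be an interpolating unit vector. If $u^\top\beta<1/2$, then $\err(\beta)>1$. Otherwise $(W\beta)_i\ge|m_i|/2$ whenever $m_i<0$. Since $R^*>0$, the law of large numbers and (F4) give, w.h.p.\ and for all such $\beta$,
\[
c\sqrt n\le\|W\beta\|\le2\sqrt d\,\|\beta_\perp\|\le2\sqrt{d\,\err(\beta)}.
\]

(ii) The sparse Varshamov--Gilbert bound provides $e^{cs\log(ed/s)}$ vectors $z\in\{0,1\}^{d-1}$ of weight $s-1$, at mutual Hamming distance at least $(s-1)/2$. The unit vectors $(\sqrt{1-\varepsilon^2},\varepsilon z/\sqrt{s-1})$ have squared distances between $\varepsilon^2/2$ and $2\varepsilon^2$. For a logistic link, the corresponding sample laws have divergence at most $Cn\varepsilon^2$. Apply Fano's inequality with $\varepsilon^2$ a small multiple of $s\log(ed/s)/n$.
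\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
Put $a_*=\nu/2-1\in(0,1)$, and take $a=0.9a_*$ and $k_n=\log r$. Then $K\le2k_n^2nr^{-a}$, so $\eta\to0$ and $K\eta^{1/4}\le Ck_n^{5/2}nr^{-9a_*/8}$. Also $n^2D\le Cn^2b^{1-a_*}/d=Cnr^{-a_*-\iota(1-a_*)}$. Hence
\begin{equation}\label{eq:slack}
\Delta\le nr^{-a_*-c}.
\end{equation}

\noindent\textit{Step 1: the two means are close.} For $j\notin S$, let $\mathcal K_j$ be the divergence between the laws of $y_j$ under $\rho_0$ and $\mu$. The $y_j$ are independent under $\mu$, so \eqref{eq:key} gives $\sum_j\mathcal K_j\le C\Delta$. Since $N\ge1/2$,
\begin{equation}\label{eq:subg}
\mu(e^{y_j^2/4})\le2\sup_xe^{\zeta_jx-x^2/4}=2e^{\zeta_j^2}.
\end{equation}
Thus $y_j$ is sub-Gaussian under $\mu$ with variance proxy $C(1+\zeta_j^2)$. Applying (F1) to multiples of $y_j$, and separately to $y_j^2/4$, gives
\[
|\rho_0(y_j)-\mu(y_j)|^2\le C\min\big\{(1+\zeta_j^2)\mathcal K_j,\ \mathcal K_j+1+\zeta_j^2\big\}.
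\]
Use the first bound when $\zeta_j^2\le10\log r$, and the second otherwise. The sum of $1+\zeta_j^2$ over the latter indices has mean at most $Cdr^{-4}=o(\Delta)$. So w.h.p.\ $\|\rho_0(y)-\mu(y)\|^2\le C\Delta\log r$. Together with \eqref{eq:meanclose} and \eqref{eq:key}, this gives
\begin{equation}\label{eq:approx}
\big\|\sqrt{n\hat J}\,\bar\beta_\perp/\bar\sigma-\mu(y)\big\|^2\le C\Delta\log r .
\end{equation}

\noindent\textit{Step 2: a law of large numbers.} We have $\|\mu(y)\|^2=\sum_{j\notin S}\bar y(\zeta_j)^2$, a sum of i.i.d.\ terms. By Lemma \ref{lem:scalar}, its mean is asymptotic to
\[
E_n=2c_\nu\hat J^{\nu/2}\,nr^{-a_*}(\nu\log r)^{-\nu/2}.
\]
The hypothesis implies $nr^{-a_*}\ge r^\epsilon$, so $E_n/\log r\to\infty$. By \eqref{eq:subg}, $\bar y(z)^2\le C(1+z^2)$. Splitting again at $z^2=10\log r$, the variance of the sum is at most $C(E_n\log r+dr^{-4})=o(E_n^2)$. Hence $\|\mu(y)\|^2=(1+o_{\mathbb P}(1))E_n$.

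By \eqref{eq:slack}, the right side of \eqref{eq:approx} is $o(E_n)$. Since $u^\top\bar\beta/\bar\sigma\to t_*$ and $\hat J\to J$ in probability, we conclude that $\err(\bar\beta)=(1+o_{\mathbb P}(1))E_n/(nJt_*^2)$. This is the stated formula, and $c_3=2/\pi$.
\end{proof}

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\begin{proof}[\bf Proof of Lemma \ref{lem:prior}]
Choose $c'>0$ with $p\le r^{-1-a-2c'}$. From $M\log(ed/M)\ge K/2\ge dr^{-1-a}$ we get $M/d\ge r^{-1-a-c'}$, and then $K\le CM\log r$. Therefore
\[
\Pi(|T|>M)\le(edp/M)^M\le(er^{-c'})^M\le e^{-cK}.
\]
Next, $\E[v_1\1\{v_1>b\}]\le Cb^{1-\nu/2}\le Cr^{-a}\le C\eta$, so $\Pi(\sigma^2)=1-O(\eta)$. The $k$th moments of the independent summands $w_j^2\1\{v_j\le b\}$ of $\sigma^2$ add up to at most $2^kk!(b/d)^{k-1}\le2^kk!\,n^{1-k}$. Bernstein's inequality gives $\Pi(|\sigma-1|>\eta^{1/4})\le2e^{-cn\sqrt\eta}\le e^{-K}$.

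The quantity $\bar\sigma\|w_B\|_1/\tau$ is a sum of at most $d$ independent variables with sub-Gaussian norm at most $C\sqrt b$. Each has mean at most $\E|g_1|\,\E(\chi_2^2)^{-1/2}=1$. The sum therefore exceeds $3d/2$ with probability at most $e^{-cd/b}\le e^{-cn}$. Finally, $\|w_\perp\|^2\ge d^{-1}\sum_{j\notin S}v_jg_j^2$. The Chernoff bound for the lower tail of i.i.d.\ nonnegative variables of mean one gives the remaining claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:lan}]
Let $\mathcal E_T$ be the event that the two bounds on $\zeta$ hold and that, for all unit vectors $x$ supported in $S\cup T$ and all $I$ of size $\lceil K\rceil$,
\begin{gather}
\|Zx\|^2\le Cn,\qquad\sum_{i\in I}(Zx)_i^2\le CK\log(e/\eta),\label{eq:rip}\\
\Big|\sum_i\ell''(\hat tm_i)(Zx)_i^2-n\hat J\|x_\perp\|^2-n\hat J_1(u^\top x)^2\Big|\le Cn\sqrt\eta .\label{eq:hess}
\end{gather}
There are at most $e^K$ sets $T$ and $e^{CK\log(e/\eta)}$ sets $I$. The bound on $\zeta_S$ holds w.h.p.\ because $s=o(\Delta)$. The bound on $\zeta_T$ and \eqref{eq:rip} follow from (F4), the properties of $\bm$, and a union bound. By \eqref{eq:info}, the expression in \eqref{eq:hess} is centred. Bernstein's inequality and a Gaussian tail bound control it for fixed $x$ outside probability $e^{-10K}$, if $C$ is large. A $1/4$-net of size $9^{2M}\le e^{5K}$ for each $T$ extends this to all $x$. So $\mathcal E$ holds w.h.p.

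Work on $\mathcal E_T$, with $\|\delta\|\le\eta^{1/3}$, and put $z=Z\theta/\sigma=\hat t\bm+Z\delta$. Expand $\sum_i\log\Phi(z_i)$ at $\delta=0$. The linear term is $\sqrt{n\hat J}\,\zeta^\top\delta_\perp$, and \eqref{eq:hess} controls the quadratic term. Since $\ell''$ is bounded and Lipschitz, the remainder is at most $C\sum_i\min\{|(Z\delta)_i|^2,|(Z\delta)_i|^3\}$. Use the square for the $\lceil K\rceil$ largest entries. By \eqref{eq:rip}, all other entries are at most $C\|\delta\|\sqrt{\log(e/\eta)}$ in absolute value. The remainder is thus at most
\[
Cn\|\delta\|^2\big\{\eta\log(e/\eta)+\eta^{1/3}\sqrt{\log(e/\eta)}\big\}\le C\eta^{1/4}n\|\delta\|^2 .
\]

To pass to $\Psi$, let $\mathsf e$ be a standard exponential variable. Since $e^{-A(\gamma-f)_+}=\mathbb P(f+\mathsf e/A\ge\gamma)$, the $i$th factor of $\Psi(\theta,\sigma)$ equals $\E\,\Phi(z_i+(\mathsf e/A-\gamma)/\sigma)$. By concavity of $\log\Phi$, it lies between
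\[
\Phi(z_i)\,e^{-C(1+|z_i|)/\sqrt d}\qquad\text{and}\qquad\frac{\Phi(z_i)}{1-h(z_i)/(A\sigma)} .
\]
The upper bound is valid because $\|z\|\le C\sqrt n$, so that $h(z_i)/(A\sigma)\le C\sqrt{n/d}\to0$. Since $\sum_i(1+|z_i|)\le Cn$, we obtain $\log\Psi=\sum_i\log\Phi(z_i)+O(n/\sqrt d)$. This proves (i).

By (i), on the sphere $\|\delta\|=C_2\sqrt\eta$ we have $\log(\Psi/\hat P)\le(CC_2-cC_2^2)K\le-K$ for $C_2$ large. At $\delta=0$ we have $\log(\Psi/\hat P)>-K$. The function $\log\Psi(\cdot,\sigma)$ is concave by (F2), so (ii) follows along rays. Taking $\delta$ parallel to $u$ in (i) and (ii) gives the last claim on $\mathcal E$. That claim depends only on $\bm$, so it holds outside $\mathcal E$ as well.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:tilt}]
Jensen's inequality gives $\int\varphi/N\ge1$. Hence $\tilde\varphi\le\varphi/(1-p)$ and $\mathbb M(j\notin T)=(1-p)\int\varphi/N\ge1-p$. The superlevel sets of $1/N$ are symmetric intervals, whose Gaussian measure can only decrease under a shift. Thus
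\[
\int\frac{e^{xz}\varphi(z)}{N(z)}\,dz=e^{x^2/2}\int\frac{\varphi(z-x)}{N(z)}\,dz\le e^{x^2/2}\int\frac\varphi N .
\]
This proves the bound on the Laplace transform, and shows that $\vartheta\le1$. The function $\varphi-(1-p)\tilde\varphi$ lies between $0$ and $\varphi$ and has integral $p$. Its second moment $1-(1-p)\vartheta$ is therefore at most $Cp\log(e/p)\le C/r$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:two}]
Let $\Lambda(x)=\E L(Z\theta+\sigma x\bar h+\sigma G_\perp)$, where $G_\perp\sim\mathcal N(0,I-\bar h\bar h^\top)$. This function is log-concave, upper semicontinuous and nondecreasing, and $\int\Lambda\varphi=\Psi(\theta,\sigma)$. Let $\alpha$ maximize $\Lambda\varphi$. Strong concavity of $\log(\Lambda\varphi)$ gives
\[
\Lambda(x)\varphi(x)\le\Lambda(\alpha)\varphi(\alpha)e^{-(x-\alpha)^2/2}.
\]
Monotonicity gives $V\ge\Lambda(\alpha)\Phi(-\alpha)$, so $\Lambda(\alpha)\varphi(\alpha)\le(1+|\alpha|)V$. If $|\alpha|>2\sqrt n$, we use instead $\Lambda(\alpha)\varphi(\alpha)\le e^{-2n}\le V$. In both cases,
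\[
\Lambda(x)\le C\sqrt n\,V e^{\alpha x-\alpha^2/2}\qquad\text{for all }x .
\]
Define $\tilde\Lambda$ and $\alpha'$ in the same way from $\sigma'$. Put $\kappa=1/(1+|q|)$, $X=\zeta^\top w_B/\sigma$ and $X'=\zeta^\top w_B'/\sigma'$. Conditionally on $\zeta_B$, apply (F3) on the orthogonal complement of $\bar h$. The expectation in the lemma is then at most
\[
\E\{\Lambda(X)\tilde\Lambda(X')\}^\kappa\le(CnV^2)^\kappa\,e^{-\kappa(\alpha^2+\alpha'^2)/2}\,\E e^{\kappa(\alpha X+\alpha'X')} .
\]
By Lemma \ref{lem:tilt} and independence of the $\zeta_j$,
\[
\E e^{\kappa(\alpha X+\alpha'X')}\le e^{\kappa^2(\alpha^2+\alpha'^2+2q\alpha\alpha')/2}\le e^{\kappa(\alpha^2+\alpha'^2)/2}.
\]
Finally, $V^{2\kappa}\le V^2e^{2n|q|}$, because $V\ge e^{-n}$ and $1-\kappa\le|q|$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scalar}]
By symmetry, consider $z\ge0$. Given $v_j>b$, the variable $y_j$ is centred normal with variance $x=\hat Jv_j/r$. Its conditional contribution to $N(z)$ is $(1+x)^{-1/2}\exp\{z^2x/(2+2x)\}$. Its contribution to $N'(z)$ has the additional factor $zx/(1+x)$. The values $x\le1/2$ contribute in total at most $pe^{z^2/6}$ to $N$, and at most $zpe^{z^2/6}$ to $N'$.

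Uniformly on $x>1/2$, the density of $x$ is
\[
(1+o(1))\,\frac{\{(\nu-2)\hat J/(2r)\}^{\nu/2}}{\Gamma(\nu/2)}\,x^{-\nu/2-1}.
\]
Substituting $1+x=z^2t$ and using dominated convergence, for $k=0,1$ and $z\to\infty$,
\[
z^{\nu+1}\int_{1/2}^\infty\Big(\frac x{1+x}\Big)^k\frac{e^{-z^2/(2+2x)}}{\sqrt{1+x}}\,x^{-\nu/2-1}dx\longrightarrow\int_0^\infty t^{-\frac{\nu+3}2}e^{-\frac1{2t}}dt=2^{\frac{\nu+1}2}\Gamma\Big(\frac{\nu+1}2\Big).
\]
Put $\psi(z)=c_\nu(\hat J/r)^{\nu/2}(1+z)^{-\nu-1}/\varphi(z)$. We obtain
\[
N(z)=1-p+O(pe^{z^2/6})+\kappa_0(z)\psi(z),\qquad N'(z)=O(zpe^{z^2/6})+z\kappa_1(z)\psi(z),
\]
where the $O(\cdot)$ terms are nonnegative, $0\le\kappa_1\le\kappa_0\le C$, and $\kappa_0,\kappa_1\to1$ as $z,n\to\infty$. The first term of $N'$ contributes $O(p)$ to $\bar y$ in $L^2(\varphi)$. This is negligible, since $p^2\le Cr^{-(1-\iota)\nu}$ and $\iota<1/2$. It remains to treat $\tilde y=z\kappa_1\psi/N$, which satisfies $\tilde y\le Cz\min\{\psi,1\}$.

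Let $z_*$ be the largest solution of $\psi(z_*)=1$, so that $z_*^2\sim\nu\log r$. Write $z=z_*+t/z_*$. For fixed $t$, we have $\psi(z)\to e^t$, $\varphi(z)/\varphi(z_*)\to e^{-t}$ and $pe^{z^2/6}\to0$. Therefore
\[
\frac{\tilde y(z)^2\varphi(z)}{z_*^2\varphi(z_*)}\longrightarrow\frac{e^t}{(1+e^t)^2}.
\]
For $t\ge0$, the left side is at most $C(1+t)^2e^{-t}$. For $-z_*^2\le t\le0$, it is at most
\[
C\Big(\frac{1+z_*}{1+z}\Big)^{2\nu+2}\frac{\varphi(z_*)}{\varphi(z)}\le C(1+|t|)^{2\nu+2}e^{t/2}.
\]
The limit function integrates to one. By dominated convergence, and counting both signs of $z$,
\[
\int\bar y^2\varphi\sim2z_*\varphi(z_*)\sim2c_\nu(\hat J/r)^{\nu/2}z_*^{-\nu}.\qedhere
\]
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{agapiou} S.~Agapiou and I.~Castillo. Heavy-tailed Bayesian nonparametric adaptation. \emph{Ann. Statist.} 52, 2024.

\bibitem{alquier} P.~Alquier, J.~Ridgway and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{J. Mach. Learn. Res.} 17, 2016.

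\bibitem{chen} A.~Y. Chen and A.~El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

\bibitem{dalalyan} A.~S. Dalalyan and A.~B. Tsybakov. Mirror averaging with sparsity priors. \emph{Bernoulli} 18, 2012.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.

\bibitem{donhauser} K.~Donhauser, N.~Ruggeri, S.~Stojanovic and F.~Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. \emph{ICML}, 2022. arXiv:2203.03597.

\bibitem{gardner} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 1988.

\bibitem{grunwald} P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning} 66, 2007.

\bibitem{herbrich} R.~Herbrich, T.~Graepel and C.~Campbell. Bayes point machines. \emph{J. Mach. Learn. Res.} 1, 2001.

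\bibitem{jiang} W.~Jiang and M.~A. Tanner. Gibbs posterior for variable selection in high-dimensional classification and data mining. \emph{Ann. Statist.} 36, 2008.

\bibitem{liduan} K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{Ann. Statist.} 17, 1989.

\bibitem{mai} T.~T. Mai. High-dimensional sparse classification using exponential weighting with empirical hinge loss. arXiv preprint, December 2023.

\bibitem{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{song} Q.~Song and F.~Liang. Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964, 2017.

\bibitem{stojanovic} S.~Stojanovic, K.~Donhauser and F.~Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.

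\bibitem{syring} N.~Syring and R.~Martin. Gibbs posterior concentration rates under sub-exponential type losses. \emph{Bernoulli} 29, 2023.

\bibitem{zhu} X.~Zhu, M.~I. Ohannessian and N.~Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

\end{thebibliography}
}

\end{document}
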